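\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\R}{\mathbb R}
\newcommand{\uF}{\underline F}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
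\newtheorem{remark}{Remark}[section]

\title{Near-optimal Projection-free and Projected Methods for Nonconvex-concave Saddle Point Problems with Bilevel Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained saddle point problems whose smooth nonconvex-concave objective depends on the solution of a strongly convex lower-level problem with condition number $\kappa_g$. For $\eps\le1/\kappa_g$, Ahmadi and Yazdandoost Hamedani reach an $\eps$-stationary solution in $\cO(\kappa_g^3\eps^{-4})$ iterations with a linear minimization oracle, and in $\cO(\kappa_g^3\eps^{-5})$ iterations with projections. We strengthen these results in two ways, keeping their assumptions and gap functions. (i) We give a one-sided projection-free method and a fully projected method, both with nested loops, that use $\tO(\kappa_g^3\eps^{-5/2})$ gradients and Hessian-vector products. The first needs $\cO(\kappa_g^2\eps^{-3})$ linear minimizations to leading order. (ii) We prove that, for the projected gap, every deterministic method needs $\Omega(\kappa_g^3\eps^{-5/2})$ oracle calls, even if the objective is affine in the maximization variable. Hence both exponents are optimal. For the Frank--Wolfe gap we prove the lower bound $\Omega(\kappa_g^{5/2}\eps^{-5/2})$. Up to logarithmic factors, the derivative count of our projection-free method is therefore optimal in $\eps$, and also in $\kappa_g$ when the lower level is quadratic.
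\end{abstract}

\section{Introduction}
Bilevel programs describe decisions that are judged through the solution of a second optimization problem. Saddle point (SP) problems describe decisions that must withstand an adversary. Robust versions of hierarchical learning tasks have both features, and lead to the saddle point problem with bilevel structure (SPB)
\begin{equation}\label{eq:main}
\min_{x\in\cX}\max_{y\in\cY}\ \cL(x,y)\triangleq\Phi(x,\theta^*(x),y)
\qquad\text{s.t.}\qquad \theta^*(x)=\argmin_{\theta\in\R^m}g(x,\theta).
\end{equation}
Here $\cX\subset\R^n$ and $\cY\subset\R^d$ are compact and convex, $\Phi$ is smooth and concave in $y$, and $g$ is strongly convex in $\theta$ with condition number $\kappa_g$. This formulation was studied by Ahmadi and Yazdandoost Hamedani \cite{AY}. We ask how the cost of finding an $\eps$-stationary solution depends jointly on $\eps$ and $\kappa_g$.

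\subsection{Literature Review}
We review the two special cases of \eqref{eq:main} first, and then the general problem.

\paragraph{Bilevel Optimization.}
Without the variable $y$, the implicit objective has an $\cO(\kappa_g^3)$-Lipschitz gradient \cite{GW}. Chen, Ji and Zhang \cite{CJZ} give the upper bound $\tO(\kappa_g^{7/2}\eps^{-2})$ and the lower bound $\Omega(\kappa_g^{5/2}\eps^{-2})$. Their lower bound is tight up to logarithms for quadratic lower levels.

\paragraph{Saddle Point (SP) Problem.}
Without a lower level, projection-based methods find a game-stationary point with $\tO(\eps^{-5/2})$ gradients \cite{LJJ,OLR}. Pan, Zheng and Li \cite{PZL} removed the logarithms and proved a matching lower bound for deterministic methods. A single-loop method with this leading order appears in \cite{ZXS}. The published rates are slower when $\cX$ is accessed through a linear minimization oracle (LMO). The multi-loop method of Nouiehed et al.\ \cite{Nou} uses $\tO(\eps^{-7/2})$ gradients in $\cO(\eps^{-3})$ outer iterations, each with one LMO call. The single-loop methods of \cite{BYJ,GSH} take $\cO(\eps^{-4})$ iterations.

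\paragraph{Saddle Point Problem with Bilevel Structure.}
Objectives that are linear in $y$ are treated in \cite{GLRW,CXB}, and strongly concave ones in \cite{HZY}. For general concave objectives, \cite{AY} proposes two single-loop methods. The one-sided projection-free method takes $\cO(\kappa_g^3\eps^{-4}+\kappa_g^5\eps^{-2})$ iterations, or $\cO(\kappa_g^4\eps^{-3})$ if $\Phi$ is linear in $y$. The fully projected method takes $\cO(\kappa_g^3\eps^{-5})$ iterations, or $\cO(\kappa_g^3\eps^{-4})$ under strong concavity. With projections, one could also run the method of \cite{OLR} on $\cL$ and solve the lower level at every query. Multiplying the two costs gives $\tO(\kappa_g^{7/2}\eps^{-5/2})$.

\subsection{Contribution}
A \emph{first-order call} is one gradient evaluation or one Hessian-vector product. For $\eps\lesssim1/\kappa_g$, our results are as follows.
\begin{itemize}
\item A one-sided projection-free method reaches Frank--Wolfe gap $\eps$ with $\tO(\kappa_g^3\eps^{-5/2})$ first-order calls and $\cO(\kappa_g^2\eps^{-3})+\tO(\kappa_g^3\eps^{-2})$ LMO calls (Corollary~\ref{cor:fw}). This improves the gradient counts of \cite{Nou,BYJ,GSH} even without a lower level.
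\item A fully projected method reaches projected gap $\eps$ with $\tO(\kappa_g^3\eps^{-5/2})$ first-order calls (Corollary~\ref{cor:pg}). This saves a factor $\sqrt{\kappa_g}$ over the product bound above.
\item Every deterministic method needs $\Omega(\kappa_g^3\eps^{-5/2})$ calls for the projected gap, and $\Omega(\kappa_g^{5/2}\eps^{-5/2})$ calls for the Frank--Wolfe gap (Theorem~\ref{thm:lower}). The second bound uses a quadratic lower level, and our projection-free method matches it on that class up to logarithms.
\end{itemize}
Unlike the methods of \cite{AY}, ours are not single-loop. For the Frank--Wolfe gap with a nonquadratic lower level, a factor $\sqrt{\kappa_g}$ remains between our upper and lower bounds.

\subsection{Motivating Examples}
Both examples come from \cite{AY}.

\textbf{Robust Multi-task Learning:} The objective is $\Phi=\sum_i y_i\ell_i(x,\theta_i)$, where $\ell_i$ is a validation loss, $y$ weights the tasks, and the lower level trains the task parameters $\theta_i$. A small ridge penalty in training can make $\kappa_g$ large, so its exponent matters.

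\textbf{Adversarial Learning:} The lower level computes an attack, and $y$ reweights the samples under a divergence penalty. Updating the weights for a fixed attack is much cheaper than recomputing the attack. Our methods take many steps in $y$ between consecutive lower-level solves.

\section{Preliminaries}
\subsection{Assumptions and Definitions}
Norms are Euclidean, and $\cP_{\mathcal Z}$ denotes the projection onto $\mathcal Z$. The following assumptions hold throughout. They are those of \cite{AY}, with several constants merged.

\begin{assumption}\label{as:phi}
$\Phi$ is continuously differentiable, and $\Phi(x,\theta,\cdot)$ is $\bar\mu$-strongly concave for some $\bar\mu\ge0$, where $\bar\mu=0$ means concave. Each partial gradient of $\Phi$ is $L_\Phi$-Lipschitz in each of $x,\theta,y$, with $L_\Phi>0$. We write $L_{yy}\le L_\Phi$ for the Lipschitz constant of $\nabla_y\Phi$ in $y$.
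\end{assumption}
\begin{assumption}
On $\cX\times\R^m$, the function $g$ is $\mu_g$-strongly convex in $\theta$. Its gradient $\nabla_\theta g$ is continuously differentiable and $L_g$-Lipschitz in each of $x,\theta$. The matrices $\nabla^2_{\theta x}g\in\R^{n\times m}$ and $\nabla^2_{\theta\theta}g$ are $H_g$-Lipschitz. We set $\kappa_g=L_g/\mu_g$.
\end{assumption}
\begin{assumption}
$\norm{\nabla_\theta\Phi(x,\theta^*(x),y)}\le C_\Phi$ on $\cX\times\cY$.
\end{assumption}
\begin{assumption}\label{as:sets}
$\cX$ and $\cY$ are compact and convex, with diameters at most $D_\cX>0$ and $D_\cY>0$.
\end{assumption}

\begin{definition}[Gap functions of \cite{AY}]
Given $\tau,\sigma>0$, let
\begin{gather*}
\cG_\cX^{\rm FW}(x,y)=\max_{s\in\cX}\ip{\nabla_x\cL(x,y),x-s},\qquad
\cG_\cX^{\rm PG}(x,y)=\tfrac1\tau\norm{x-\cP_\cX(x-\tau\nabla_x\cL(x,y))},\\
\cG_\cY(x,y)=\tfrac1\sigma\norm{y-\cP_\cY(y+\sigma\nabla_y\cL(x,y))}.
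\end{gather*}
The \emph{Frank--Wolfe gap} is $\cG^{\rm FW}=\cG^{\rm FW}_\cX+\cG_\cY$, and the \emph{projected gap} is $\cG^{\rm PG}=\cG^{\rm PG}_\cX+\cG_\cY$. A pair in $\cX\times\cY$ is \emph{$\eps$-stationary} for a gap if that gap is at most $\eps$.
\end{definition}

Fix a starting point $(x_0,\theta_0,y_0)\in\cX\times\R^m\times\cY$. Let $f(x)=\max_{y\in\cY}\cL(x,y)$, and let $\Delta\ge f(x_0)-\min_\cX f$.

\begin{remark}\label{rem:conv}
In bounds that display only $\kappa_g$ and $\eps\le1$, we treat $L_g,D_\cX,D_\cY$ as $\Theta(1)$ and $L_\Phi,H_gC_\Phi,\Delta,1/\sigma$ as $\cO(1)$. The notation $\tO$ hides powers of logarithms of $1/\eps$, the problem constants, $\norm{\theta_0-\theta^*(x_0)}$, and the range of $\cL$ on $\cX\times\cY$.
\end{remark}

\subsection{Problem Properties}
Implicit differentiation gives $\nabla_y\cL=\nabla_y\Phi$ and
\begin{equation}\label{eq:hyper}
\nabla_x\cL(x,y)=\nabla_x\Phi-\nabla^2_{\theta x}g\;v(x,y),\qquad
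v(x,y)=[\nabla^2_{\theta\theta}g]^{-1}\nabla_\theta\Phi,
\end{equation}
with all derivatives evaluated at $\theta=\theta^*(x)$. In our constants, Lemma 2.2 of \cite{AY} reads as follows.

\begin{lemma}[\cite{AY}]\label{lem:lip}
The map $\theta^*$ is $\kappa_g$-Lipschitz on $\cX$. On $\cX\times\cY$,
\[
\norm{\nabla_x\cL(x,y)-\nabla_x\cL(x',y')}\le L_1\norm{x-x'}+L_2\norm{y-y'},
\]
where $L_1=(1+\kappa_g)^2(L_\Phi+H_gC_\Phi/\mu_g)$ and $L_2=(1+\kappa_g)L_\Phi$.
\end{lemma}

Thus $L_1=\cO(\kappa_g^3)$, whereas the coupling constant $L_2$ is only $\cO(\kappa_g)$. Our methods exploit this imbalance. We also use two standard facts about minimizing a convex function with a $b$-Lipschitz gradient over a closed convex set.
\begin{itemize}
\item[(F1)] Suppose the function is $a$-strongly convex and the starting point is within distance $D$ of the minimizer. Then the restarted accelerated projected gradient method reaches error $\zeta$ in $\cO(\sqrt{b/a}\,\log(2+bD^2/\zeta))$ steps \cite[Section 10.7]{Beck}.
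\item[(F2)] If the set has diameter at most $D$, then $t\ge1$ Frank--Wolfe steps give error at most $2bD^2/(t+2)$ \cite[Theorem 1]{Jaggi}.
\end{itemize}

\section{Proposed Methods}
Following \cite{LJJ,OLR}, we regularize the maximization and add a proximal term to the minimization. Let
\[
\cL_\mu(x,y)=\cL(x,y)-\tfrac\mu2\norm{y-y_0}^2,\qquad f_\mu(x)=\max_{y\in\cY}\cL_\mu(x,y).
\]
Fix $\ell\ge L_1$ and $\gamma\in(0,1]$. At the outer iterate $x_k$, define
\[
\cC_k=(1-\gamma)x_k+\gamma\cX,\qquad
F_k(x,y)=\cL_\mu(x,y)+\ell\norm{x-x_k}^2,\qquad
\uF_k(y)=\min_{x\in\cC_k}F_k(x,y).
\]
For $y\in\cY$, the function $F_k(\cdot,y)$ is $\ell$-strongly convex and $3\ell$-smooth on $\cX$. We solve this subproblem to duality gap $\eta$ by accelerated ascent on $\uF_k$, as in \cite{OLR}, with two changes.

First, each ascent step uses the whole function $F_k(s,\cdot)$ as its model of $\uF_k$, where $s$ is an approximate best response. The lower-level solution stays fixed while this model is maximized. This is a form of gradient sliding \cite{LO} with an inexact model \cite{DGN}.

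Second, the projection-free method takes a small $\gamma$, and computes its projections onto $\cC_k$ by Frank--Wolfe steps as in \cite{LZ}. The small diameter of $\cC_k$ keeps the number of these steps low. Contracted domains were used for convex minimization in \cite{DN}.

Given $\eps,\eta>0$, let $V\ge\max_{\cX\times\cY}\cL-\min_{\cX\times\cY}\cL+\nu D_\cY^2+\eta$, where
\begin{equation}\label{eq:par}
\begin{gathered}
\mu=\frac{\eps}{4D_\cY},\qquad \nu=\mu+\bar\mu,\qquad M=\frac{2L_2^2}{\ell},\qquad
\alpha=\sqrt{\frac{\nu}{M+\nu}},\qquad K=\Big\lceil\frac{\Delta+\eps D_\cY}{\eta}\Big\rceil,\\
J=\Big\lceil\frac1\alpha\log\frac{2V}\eta\Big\rceil,\qquad
I=\Big\lceil3\log\frac{24V}{\alpha\eta}\Big\rceil,\qquad
\delta_j=\frac{\alpha\eta}{12}\Big(1-\frac\alpha2\Big)^{-(J-1-j)}.
\end{gathered}
\end{equation}

\textbf{Primal update:} Given $u\in\cY$ and a tolerance $\delta\ge\alpha\eta/12$, start at $\tilde x_0=x_k$. For $i=0,\dots,I-1$, put $e_i=\frac\delta{20}(6/5)^{I-1-i}$ and compute $G_i$ with $\norm{G_i-\nabla_xF_k(\tilde x_i,u)}\le e_i/D_\cX$. Then let $\tilde x_{i+1}$ solve
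\begin{equation}\label{eq:quad}
\min_{x\in\cC_k}\ \ip{G_i,x-\tilde x_i}+\tfrac{3\ell}2\norm{x-\tilde x_i}^2
\end{equation}
to accuracy $e_i$. Return $\tilde x_I$. There are two variants.
\begin{itemize}
\item The \emph{one-sided projection-free} (OPF) variant takes $\lceil6\ell\gamma^2D_\cX^2/e_i\rceil$ Frank--Wolfe steps on \eqref{eq:quad}, which suffices by (F2). Each step uses one LMO call on $\cX$ and no first-order call.
\item The \emph{fully projected} (FP) variant has $\gamma=1$ and solves \eqref{eq:quad} by one projection.
\end{itemize}

\textbf{Dual update:} Given $s\in\cC_k$, $u\in\cY$ and $\delta$, let $\psi(y)=F_k(s,y)-\frac M2\norm{y-u}^2$. Compute one estimate $\hat\theta$ of $\theta^*(s)$. Run accelerated projected gradient ascent on $\psi$, with $\hat\theta$ in place of $\theta^*(s)$, to obtain $y^+\in\cY$ such that
\begin{equation}\label{eq:dual}
\psi(y)+\tfrac{M+\nu}2\norm{y-y^+}^2\le\psi(y^+)+\delta\qquad\forall y\in\cY.
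\end{equation}
The proof of Lemma~\ref{lem:dual} gives accuracies that guarantee \eqref{eq:dual}.

\begin{algorithm}[ht]
\caption{Bilevel Primal-dual Sliding (OPF and FP variants)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0,\theta_0,y_0$, the parameters $\ell,\gamma,\eta$, and those in \eqref{eq:par}
\FOR{$k=0,\dots,K-1$}
\STATE $\bar x_0\gets x_k$, \quad $\bar y_0\gets y_0$, \quad $z_0\gets y_0$
\FOR{$j=0,\dots,J-1$}
\STATE $u_j\gets(\bar y_j+\alpha z_j)/(1+\alpha)$
\STATE $s_j\gets$ primal update with input $(u_j,\delta_j)$
\STATE $\bar y_{j+1}\gets$ dual update with input $(s_j,u_j,\delta_j)$
\STATE $z_{j+1}\gets\cP_\cY(\bar y_j+(\bar y_{j+1}-\bar y_j)/\alpha)$, \quad $\bar x_{j+1}\gets(1-\alpha)\bar x_j+\alpha s_j$
\ENDFOR
\STATE $x_{k+1}\gets\bar x_J$, \quad $\hat y_k\gets\bar y_J$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Proposed Methods}
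Subsections \ref{sec:ll} and \ref{sec:upd} bound the cost of the two updates. Subsection~\ref{sec:max} shows that the loop over $j$ solves the subproblem. We drop the index $k$ from $F_k,\uF_k,\cC_k$ when it is fixed.

\subsection{Analysis of the Lower-level Approximation}\label{sec:ll}
\begin{lemma}\label{lem:ll}
Let $(x,y)\in\cX\times\cY$. Both $\theta^*(x)$ and $\nabla_x\cL(x,y)$ can be computed to any prescribed accuracy with one gradient of $\Phi$ and $\tO(\sqrt{\kappa_g})$ first-order calls to $g$. The accuracy enters only through the logarithm.
\end{lemma}
\begin{proof}
We have $\norm{\theta_0-\theta^*(x)}\le\norm{\theta_0-\theta^*(x_0)}+\kappa_gD_\cX$. For $\zeta\in(0,1]$, fact (F1) therefore gives $\hat\theta$ with $\norm{\hat\theta-\theta^*(x)}\le\zeta$ at the stated cost. Let $v^\circ$ solve $\nabla^2_{\theta\theta}g(x,\hat\theta)v^\circ=\nabla_\theta\Phi(x,\hat\theta,y)$. Its norm is at most $(C_\Phi+L_\Phi)/\mu_g$. Applying (F1) to the associated quadratic gives $\hat v$ with $\norm{\hat v-v^\circ}\le\zeta$.

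Put $L'=L_\Phi+H_gC_\Phi/\mu_g$. Subtracting the two linear systems and using $\norm{v(x,y)}\le C_\Phi/\mu_g$ yields $\norm{v^\circ-v(x,y)}\le L'\zeta/\mu_g$. By \eqref{eq:hyper},
\[
\norm{\nabla_x\Phi(x,\hat\theta,y)-\nabla^2_{\theta x}g(x,\hat\theta)\hat v-\nabla_x\cL(x,y)}\le\big(L_g+(1+\kappa_g)L'\big)\zeta.\qedhere
\]
\end{proof}

\subsection{Analysis of the Primal and Dual Updates}\label{sec:upd}
\begin{lemma}\label{lem:primal}
The primal update returns $s\in\cC$ with $F(s,u)\le\uF(u)+\delta$. In the OPF variant it makes at most $I+720\ell\gamma^2D_\cX^2/\delta$ LMO calls.
\end{lemma}
\begin{proof}
By smoothness and the two accuracy requirements, every $x\in\cC$ satisfies
\[
F(\tilde x_{i+1},u)\le F(\tilde x_i,u)+\ip{\nabla_xF(\tilde x_i,u),x-\tilde x_i}+\tfrac{3\ell}2\norm{x-\tilde x_i}^2+2e_i.
\]
Take $x=\frac23\tilde x_i+\frac13x_u$, where $x_u$ minimizes $F(\cdot,u)$ over $\cC$. Strong convexity gives
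\[
F(\tilde x_{i+1},u)-\uF(u)\le\tfrac23\big(F(\tilde x_i,u)-\uF(u)\big)+2e_i.
\]
The initial error is at most $V$. The final error is thus at most $(2/3)^IV+\frac\delta{10}\sum_{i\ge0}(4/5)^i\le\delta$. The LMO count follows from $\sum_i1/e_i\le120/\delta$.
\end{proof}

\begin{lemma}\label{lem:dual}
Condition \eqref{eq:dual} can be met with $\tO(\sqrt{\kappa_g})$ first-order calls to $g$, and $\tO(\sqrt{1+L_{yy}/(M+\nu)})$ evaluations of $\nabla_y\Phi$ and projections onto $\cY$.
\end{lemma}
\begin{proof}
Let $\hat\psi$ be $\psi$ with $\theta^*(s)$ replaced by $\hat\theta$, and let $y^\circ$ maximize $\hat\psi$ over $\cY$. This function is $(M+\nu)$-strongly concave and $(L_{yy}+M+\mu)$-smooth. In particular,
\[
\hat\psi(y)+\tfrac{M+\nu}2\norm{y-y^\circ}^2\le\hat\psi(y^\circ)\qquad\forall y\in\cY.
\]
If $\hat\psi(y^\circ)-\hat\psi(y^+)\le\zeta$, it follows that $\norm{y^+-y^\circ}\le\sqrt{2\zeta/(M+\nu)}$. Moreover, $\norm{y-y^+}^2-\norm{y-y^\circ}^2\le2D_\cY\norm{y^+-y^\circ}$, and $\psi-\hat\psi$ is $L_\Phi\norm{\hat\theta-\theta^*(s)}$-Lipschitz. Hence \eqref{eq:dual} holds as soon as
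\[
\zeta+D_\cY\sqrt{2(M+\nu)\zeta}+L_\Phi D_\cY\norm{\hat\theta-\theta^*(s)}\le\delta.
\]
Use (F1) and Lemma~\ref{lem:ll} to make each term at most $\delta/3$.
\end{proof}

\subsection{Analysis of the Maximization Component}\label{sec:max}
The next lemma shows that the error of the model $F(s,\cdot)$ is governed by $M$ and does not involve $L_{yy}$. A two-sided model of the same kind appears in \cite[Lemma 19]{FG}.

\begin{lemma}\label{lem:model}
If $s\in\cC$ and $u\in\cY$ satisfy $F(s,u)\le\uF(u)+\delta$, then
\[
F(s,y)-\tfrac M2\norm{y-u}^2-2\delta\le\uF(y)\le F(s,y)\qquad\forall y\in\cY.
\]
\end{lemma}
\begin{proof}
The upper bound is immediate. Let $x_u$ minimize $F(\cdot,u)$ over $\cC$. Strong convexity gives $\frac\ell2\norm{s-x_u}^2\le\delta$, so for $x\in\cC$,
\[
F(x,u)-F(s,u)\ge\tfrac\ell2\norm{x-x_u}^2-\delta\ge\tfrac\ell4\norm{x-s}^2-2\delta.
\]
By Lemma~\ref{lem:lip}, $F(\cdot,y)-F(\cdot,u)$ is $L_2\norm{y-u}$-Lipschitz. Therefore
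\[
F(x,y)-F(s,y)\ge\tfrac\ell4\norm{x-s}^2-L_2\norm{y-u}\norm{x-s}-2\delta\ge-\tfrac{L_2^2}{\ell}\norm{y-u}^2-2\delta.
\]
Minimizing over $x$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:gap}
For every $k$, $\max_{y\in\cY}F_k(x_{k+1},y)\le\uF_k(\hat y_k)+\eta$.
\end{lemma}
\begin{proof}
We adapt the usual potential argument for accelerated methods. Fix $w\in\cY$ and let
\[
\cE_j=F(\bar x_j,w)-\uF(\bar y_j)+\tfrac\nu2\norm{w-z_j}^2.
\]
Put $y=(1-\alpha)\bar y_j+\alpha w$. Lemmas \ref{lem:primal} and \ref{lem:model}, together with \eqref{eq:dual}, give
\begin{equation}\label{eq:step}
\uF(\bar y_{j+1})\ge F(s_j,y)-\tfrac M2\norm{y-u_j}^2+\tfrac{M+\nu}2\norm{y-\bar y_{j+1}}^2-3\delta_j.
\end{equation}
We bound the three terms on the right. By $\nu$-strong concavity,
\[
F(s_j,y)\ge(1-\alpha)\uF(\bar y_j)+\alpha F(s_j,w)+\tfrac\nu2\alpha(1-\alpha)\norm{w-\bar y_j}^2.
\]
Since $y-u_j=\frac\alpha{1+\alpha}\big((w-z_j)+\alpha(w-\bar y_j)\big)$ and $M\alpha^2=\nu(1-\alpha^2)$, convexity of $\norm{\cdot}^2$ gives
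\[
M\norm{y-u_j}^2\le\nu(1-\alpha)\big(\norm{w-z_j}^2+\alpha\norm{w-\bar y_j}^2\big).
\]
Since $(M+\nu)\alpha^2=\nu$ and the projection is nonexpansive,
\[
(M+\nu)\norm{y-\bar y_{j+1}}^2=\nu\norm{w-\bar y_j-(\bar y_{j+1}-\bar y_j)/\alpha}^2\ge\nu\norm{w-z_{j+1}}^2.
\]
Substitute these bounds into \eqref{eq:step}, and use $\alpha F(s_j,w)\ge F(\bar x_{j+1},w)-(1-\alpha)F(\bar x_j,w)$. The result is $\cE_{j+1}\le(1-\alpha)\cE_j+3\delta_j$. As $\cE_0\le V$,
\[
\cE_J\le e^{-\alpha J}V+\frac{\alpha\eta}4\sum_{i\ge0}\Big(\frac{1-\alpha}{1-\alpha/2}\Big)^i\le\eta.
\]
This holds for every $w\in\cY$, which proves the claim.
\end{proof}

We now turn the duality gap into a bound on stationarity. Let $S=\max\{L_{yy}+\mu,1/\sigma\}$ and
\[
\cR_k^x=\max_{x\in\cC_k}\Big\{\ip{\nabla_x\cL(x_k,\hat y_k),x_k-x}-\tfrac{3\ell}2\norm{x-x_k}^2\Big\}\ge0.
\]
\begin{lemma}\label{lem:desc}
If $\eta\le\eps^2/(64S)$, then some $k<K$ satisfies $\cR_k^x\le2\eta$ and $\cG_\cY(x_k,\hat y_k)\le\eps/2$.
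\end{lemma}
\begin{proof}
Let $\cR_k^y=f_\mu(x_k)-\cL_\mu(x_k,\hat y_k)\ge0$. Lemma~\ref{lem:gap} and the smoothness of $F_k(\cdot,\hat y_k)$ give
\[
f_\mu(x_{k+1})\le\uF_k(\hat y_k)+\eta\le\cL_\mu(x_k,\hat y_k)-\cR_k^x+\eta=f_\mu(x_k)-\cR_k^x-\cR_k^y+\eta.
\]
Also $f_\mu(x_0)-f_\mu(x_K)\le\Delta+\mu D_\cY^2/2\le K\eta$. Summing over $k$, we find an index with $\cR_k^x+\cR_k^y\le2\eta$.

The function $\cL_\mu(x_k,\cdot)$ is $S$-smooth, so Lemma~\ref{lem:map} in the Appendix gives
\[
\tfrac1\sigma\norm{\hat y_k-\cP_\cY(\hat y_k+\sigma\nabla_y\cL_\mu(x_k,\hat y_k))}\le\sqrt{2S\cR_k^y}\le\eps/4.
\]
Replacing $\cL_\mu$ by $\cL$ changes the left side by at most $\mu D_\cY=\eps/4$.
\end{proof}

\section{Convergence Results}
\subsection{Convergence Rate of the One-sided Projection-free Method}
\begin{theorem}\label{thm:fw}
Let $\ell\ge L_1$ and $0<\eps\le\ell D_\cX^2$. Run the OPF variant of Algorithm~\ref{alg} with
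\[
\eta=\frac{\eps^2}{64\max\{\ell D_\cX^2,S\}},\qquad\gamma=\frac1{D_\cX}\sqrt{\frac\eta\ell}.
\]
Then $\cG^{\rm FW}(x_k,\hat y_k)\le\eps$ for some $k<K$. With $K,M,\nu$ as in \eqref{eq:par}, the method uses
\begin{enumerate}
\item[(i)] $\tO\big(K\sqrt{\kappa_g(1+M/\nu)}\big)$ first-order calls to $g$;
\item[(ii)] $\tO\big(K\sqrt{1+(M+L_{yy})/\nu}\big)$ gradients of $\Phi$ and projections onto $\cY$;
\item[(iii)] $\cO(KM/\nu)+\tO(K)$ LMO calls on $\cX$, and no projection onto $\cX$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $\gamma\le1/8$ and $\ell\gamma^2D_\cX^2=\eta$. Take $k$ from Lemma~\ref{lem:desc}. Testing the maximum in $\cR_k^x$ with $x=x_k+\gamma(s-x_k)$, $s\in\cX$, gives $2\eta\ge\gamma\,\cG^{\rm FW}_\cX(x_k,\hat y_k)-\frac32\eta$. Hence
\[
\cG^{\rm FW}_\cX(x_k,\hat y_k)\le\tfrac72D_\cX\sqrt{\ell\eta}\le\eps/2,
\]
and the pair is $\eps$-stationary.

There are $KJ=\tO(K\sqrt{1+M/\nu})$ primal updates and as many dual updates. Each primal update needs $I=\tO(1)$ gradient estimates. So (i) and (ii) follow from Lemmas \ref{lem:ll} and \ref{lem:dual}.

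For (iii), we have $\sum_j1/\delta_j\le24/(\alpha^2\eta)$. By Lemma~\ref{lem:primal}, an outer iteration makes $IJ+\cO(\alpha^{-2})$ LMO calls. Finally, $IJ\le\alpha^{-2}+(\alpha IJ)^2=\alpha^{-2}+\tO(1)$ and $\alpha^{-2}=1+M/\nu$.
\end{proof}

\begin{corollary}\label{cor:fw}
Under the convention of Remark~\ref{rem:conv}, the OPF variant reaches $\cG^{\rm FW}\le\eps$ with
\[
\tO\big(\kappa_g^3\eps^{-5/2}+\kappa_g^{7/2}\eps^{-2}\big)\ \text{first-order calls}\quad\text{and}\quad
\cO\big(\kappa_g^2\eps^{-3}\big)+\tO\big(\kappa_g^3\eps^{-2}\big)\ \text{LMO calls}.
\]
The number of first-order calls is $\tO(\kappa_g^{5/2}\eps^{-5/2})$ if $g$ is quadratic, and $\tO(\kappa_g^{7/2}\eps^{-2})$ if $\bar\mu=\Omega(1)$.
\end{corollary}
\begin{proof}
Take $\ell=\Theta(\kappa_g^3)$. Then $K=\cO(\kappa_g^3\eps^{-2})$, $M=\cO(1/\kappa_g)$ and $\nu=\Omega(\eps+\bar\mu)$. If $g$ is quadratic, then $H_g=0$ and we may take $\ell=\Theta(\kappa_g^2)$. This gives $K=\cO(\kappa_g^2\eps^{-2})$ and $M=\cO(1)$. Substitute these values into Theorem~\ref{thm:fw}.
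\end{proof}

\begin{remark}
The saving of $\sqrt{\kappa_g}$ comes from $M=\cO(1/\kappa_g)$. For $\eps\le1/\kappa_g$, an outer iteration takes $\tO(\eps^{-1/2})$ steps in $y$, but solves the lower level only $\tO((\kappa_g\eps)^{-1/2})$ times.
\end{remark}

\subsection{Convergence Rate of the Fully Projected Method}
\begin{theorem}\label{thm:pg}
Let $\ell\ge\max\{L_1,1/(3\tau)\}$. Run the FP variant of Algorithm~\ref{alg} with $\eta=\eps^2/(64\max\{\ell,S\})$. Then $\cG^{\rm PG}(x_k,\hat y_k)\le\eps$ for some $k<K$. The counts (i) and (ii) of Theorem~\ref{thm:fw} hold, and the method makes $\tO(K\sqrt{1+M/\nu})$ projections onto $\cX$.
\end{theorem}
\begin{proof}
Take $k$ from Lemma~\ref{lem:desc}. Since $\cC_k=\cX$, Lemma~\ref{lem:map} with $L=3\ell$ gives
\[
\cG_\cX^{\rm PG}(x_k,\hat y_k)\le\sqrt{6\ell\cR_k^x}\le\sqrt{12\ell\eta}\le\eps/2.
\]
The counts follow as before, with one projection for each instance of \eqref{eq:quad}.
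\end{proof}

The substitution $\ell=\Theta(\kappa_g^3)$ now gives the following.

\begin{corollary}\label{cor:pg}
For $\tau=\Omega(\kappa_g^{-3})$, the FP variant reaches $\cG^{\rm PG}\le\eps$ with $\tO(\kappa_g^3\eps^{-5/2}+\kappa_g^{7/2}\eps^{-2})$ first-order calls and projections. If $\bar\mu=\Omega(1)$, this count is $\tO(\kappa_g^{7/2}\eps^{-2})$.
\end{corollary}

\section{Lower Complexity Bounds}
A \emph{query} is an arbitrary tuple $(x,\theta,y,v)$. The answer contains
\begin{itemize}
\item the values and gradients of $\Phi$ and $g$ at $(x,\theta,y)$;
\item the products $\nabla^2_{\theta\theta}g(x,\theta)v$ and $\nabla^2_{\theta x}g(x,\theta)v$;
\item $\cP_\cX(x)$, $\cP_\cY(y)$, and the least-norm minimizer of $\ip{x,\cdot}$ over $\cX$.
\end{itemize}
A deterministic algorithm knows the dimensions and the problem constants, and chooses each query as a function of the earlier answers. Its output counts as a query. The starting point is the origin.

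\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for every deterministic algorithm, every $\kappa_g\ge90$, and every $\sigma\le1/(2\eps)$.
\begin{enumerate}
\item[(a)] Let $\eps\le c/\kappa_g$ and $\tau\le c\kappa_g^{-3}$. There is an instance with $H_g,C_\Phi\le C$ on which none of the first $c\kappa_g^3\eps^{-5/2}$ queries is $\eps$-stationary for $\cG^{\rm PG}$.
\item[(b)] Let $\eps\le c$. There is an instance with quadratic $g$ and $C_\Phi\le C\kappa_g$ on which none of the first $c\kappa_g^{5/2}\eps^{-5/2}$ queries is $\eps$-stationary for $\cG^{\rm FW}$.
\end{enumerate}
Both instances satisfy Assumptions \ref{as:phi}--\ref{as:sets} with $L_g=5$, $\mu_g=5/\kappa_g$ and $L_\Phi,D_\cX,D_\cY,\Delta\le C$. In both, $\Phi$ is affine in $y$.
\end{theorem}

\begin{remark}
The scale $\tau\asymp\kappa_g^{-3}$ is the one used in \cite{AY}. Take $\tau=c\kappa_g^{-3}$, $\sigma=1$ and $\eps\le c/\kappa_g$. Then part (a) and Corollary~\ref{cor:pg} show that the complexity for the projected gap is $\widetilde\Theta(\kappa_g^3\eps^{-5/2})$. In part (b) we have $H_gC_\Phi=0$, so the bound matches the first-order count of Corollary~\ref{cor:fw} for quadratic $g$.
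\end{remark}

We use zero-chains and a resisting oracle \cite{CDHS}, and insert inner chains into a nonconvex chain as in \cite{LTZJ}. Inner chains that alternate between primal and dual coordinates appear in \cite{OX,PZL}. Amplifying $x$ through a lower-level chain is the idea of \cite{CJZ}. Two further devices are needed here. A nonquadratic term in $g$ creates curvature $\kappa_g^3$ in $\cL$, but only for a function of small amplitude. We therefore split the chain into phases of amplitude $\eps$, and switch off each phase when it is complete.

The notation below is independent of that in Sections 3--5.

\subsection{The Implicit Objective}
Let $\kappa=\kappa_g/10\ge9$. Put $\varrho=\kappa$ in case (a) and $\varrho=1$ in case (b). We will fix a small absolute constant $c_0$, and then a sufficiently small absolute constant $c_1\le c_0^2\le1$. Assume $\varrho\eps\le c_1$, and set
\[
R=\sqrt{\frac\eps\varrho},\quad T=\Big\lfloor\frac1\eps\Big\rfloor,\quad W=\Big\lfloor\frac{\kappa^2}{16R^2}\Big\rfloor,\quad N=\Big\lfloor\frac{c_0R}\eps\Big\rfloor,\quad r=\Big\lfloor\frac{\sqrt\kappa}3\Big\rfloor,\quad\beta=\frac1{\sqrt W}.
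\]
The four integers are positive, so
\begin{equation}\label{eq:len}
K_*\triangleq TWNr=\Omega\big(\sqrt\varrho\,\kappa^{5/2}\eps^{-5/2}\big).
\end{equation}

\paragraph{Variables and coupling.}
The vector $x$ has a \emph{marker} $t_p$ for each phase $p=1,\dots,T$. For each $p$ and each $i=1,\dots,W$, it also has a path of coordinates
\[
a_{p,i},\ z_{p,i,1},\dots,z_{p,i,N-1},\ b_{p,i}.
\]
Write $z_{p,i,0}=a_{p,i}/\sqrt N$ and $z_{p,i,N}=b_{p,i}/\sqrt N$. For an edge $e=(p,i,j)$ with $1\le j\le N$, let $z_e^-(x)=z_{p,i,j-1}$ and $z_e^+(x)=z_{p,i,j}$. Define
\[
(Ax)_e=\lambda\big(z_e^-(x)-z_e^+(x)\big),
\]
where $\lambda\in[\kappa/6,\kappa]$ is the number in Lemma~\ref{lem:lap}. Then $\norm A\le2\kappa$. The vector $y$ has one coordinate per edge, and $\cY$ is the unit ball.

Let $\Pi x$ be obtained from $x$ by resetting $a_{p,i}$ to $b_{p,i}$ and $z_{p,i,j}$ to $b_{p,i}/\sqrt N$ for $1\le j<N$. Then $A\Pi=0$ and $\norm{\mathrm{Id}-\Pi}\le1+\sqrt3\le3$. On one path, Cauchy--Schwarz gives $|z_j-z_N|^2\le N\lambda^{-2}\sum_e(Ax)_e^2$, the sum running over its edges. That path contributes $N|z_0-z_N|^2+\sum_{j=1}^{N-1}|z_j-z_N|^2$ to $\norm{x-\Pi x}^2$. Hence
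\begin{equation}\label{eq:poin}
\norm{x-\Pi x}\le\frac{\sqrt2N}{\lambda}\norm{Ax}\le\frac{9c_0R}{\kappa\eps}\norm{Ax}.
\end{equation}

We use the normalized coordinates $\hat x=(\hat a,\hat b,\hat t)=(\kappa a/R,\ \kappa b/R,\ \kappa t/\sqrt\eps)$. Let
\[
\cX_0=\big\{x\ge0:\ \norm x\le1,\quad \hat t_p\le1,\quad \hat b_{p,W}\le1,\quad \hat b_{p,i}\le\beta\ \ \text{for all $p$ and $i<W$}\big\}.
\]
For $x\in\cX_0$ we have $\norm{\hat b_p}^2\le2$, so $\norm{\Pi x}^2\le T(\eps+6R^2)/\kappa^2\le1/9$. In particular, $\Pi x\in\cX_0$.

\paragraph{The nonconvex part.}
Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Let $\chi(s)=1-\omega(s-8)$, which equals $1$ for $s\le8$ and $0$ for $s\ge9$. With the conventions $\hat b_{p,0}=\beta$, $\hat t_0=1$ and $\hat t_{T+1}=0$, define
\begin{gather*}
q_p=\chi\big(\norm{\hat a_p}^2+\norm{\hat b_p}^2\big)\sum_{i=1}^W\hat b_{p,i-1}\hat a_{p,i},\qquad
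\Gamma_p=\omega(\hat t_{p-1})\big(1-\omega(\hat t_p)\big),\\
h_1(\hat x)=\chi\Big(\sum_{p=1}^T\Gamma_p\Big)\sum_{p=1}^T\Gamma_pq_p.
\end{gather*}

\begin{lemma}\label{lem:h}
There is an absolute constant $\Lambda\ge1$ such that $\norm{\nabla^kh_1}\le\Lambda$ everywhere, for $k=0,1,2,3$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:h}.
\end{proof}

Now define
\[
h_2(\hat x)=\sum_{p=1}^T\Big(2\Lambda\hat t_p^2+\varrho^{-1/2}\,\hat b_{p,W}\hat t_p+\omega(\hat t_{p+1})\sin\hat t_p\Big),\qquad
\Psi(x)=-\eps\big(h_1(\hat x)+h_2(\hat x)\big).
\]
As functions of $x$, the Hessians of $\eps h_1(\hat x)$ and $\eps h_2(\hat x)$ have norms $\cO(\varrho\kappa^2)$ and $\cO(\kappa^2)$, respectively. Fix $c_0\le1/(200\Lambda)$ so small that $\nabla\Psi$ is $(\ell_*/2)$-Lipschitz, where $\ell_*=\varrho\kappa^2/c_0^2$.

The next lemma says that approximate stationarity forces every phase to be complete.

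\begin{lemma}\label{lem:core}
Let $u\in\cX_0$ and $y\in\cY$. Suppose that some vectors $x$ and $G$, with $\norm G\le2\eps$, satisfy
\begin{gather}
\ip{\nabla\Psi(u)+A^\top y-G,\ u'-u}\ge0\qquad\forall u'\in\cX_0,\label{eq:c1}\\
\ip{y,Au}\ge\tfrac12\norm{Ax}+\tfrac{\ell_*}4\norm{x-u}^2-4\eps.\label{eq:c2}
\end{gather}
Then the coordinate $t_T$ of $u$ is nonzero.
\end{lemma}
\begin{proof}
In this proof $\hat a,\hat b,\hat t$ are the normalized coordinates of $u$.

\emph{Step 1: $u$ is close to $\Pi u$.} Let $\rho=\kappa\norm{u-\Pi u}/R$. The vector $\Pi u-u$ has only $a$- and $z$-coordinates. The gradient of $\Psi$ in these coordinates has norm at most $\Lambda\eps\kappa/R$. Taking $u'=\Pi u$ in \eqref{eq:c1} thus gives
\[
\ip{y,Au}\le\Lambda\eps\rho+2\eps\rho R/\kappa\le2\Lambda\eps\rho.
\]
Put $B=8+4\Lambda\rho$. Since $\ell_*=\eps\kappa^2/(c_0R)^2$, inequality \eqref{eq:c2} implies
\[
\norm{Ax}\le B\eps,\qquad \kappa\norm{x-u}/R\le c_0\sqrt{2B}\le c_0B.
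\]
By \eqref{eq:poin} and $\norm{\mathrm{Id}-\Pi}\le3$, we obtain $\rho\le12c_0B\le0.48+0.24\rho$. So $\rho\le1$. It follows that $\norm u\le1/3+R/\kappa<1$, and the ball constraint of $\cX_0$ is inactive. It also follows that $\norm{\hat a_p-\hat b_p}\le1$, and hence
\begin{equation}\label{eq:cut}
\norm{\hat a_p}^2+\norm{\hat b_p}^2\le(1+\sqrt2)^2+2<8\qquad\text{for all }p.
\end{equation}

\emph{Step 2: the markers.} If $\hat t_p<1$, then increasing $t_p$ is a feasible direction in $\ker A$. By \eqref{eq:c1},
\begin{equation}\label{eq:mark}
\partial_{\hat t_p}(h_1+h_2)\le2\sqrt\eps/\kappa<\tfrac13\varrho^{-1/2}.
\end{equation}
Every term of $\partial_{\hat t_p}h_2$ is nonnegative on $\cX_0$. If $\hat t_p\in[1/3,2/3]$, the left side of \eqref{eq:mark} is at least $4\Lambda/3-\Lambda\ge1/3$, which is impossible. So no marker lies in this interval.

If $\hat t_p<1/3$, then $\partial_{\hat t_p}h_1=0$, and the left side of \eqref{eq:mark} is at least $\varrho^{-1/2}\hat b_{p,W}+\frac12\omega(\hat t_{p+1})$. Therefore
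\begin{equation}\label{eq:imp}
\hat t_p<1/3\quad\Longrightarrow\quad\hat t_{p+1}<1/3\ \text{ and }\ \hat b_{p,W}<1.
\end{equation}

\emph{Step 3: the active phase.} Suppose that $t_T=0$, and let $p$ be the first index with $\hat t_p<1/3$. By Step 2, $\Gamma_p=1$ and all other $\Gamma_{p'}$ vanish. By \eqref{eq:cut}, with the markers fixed, $h_1=\sum_i\hat b_{p,i-1}\hat a_{p,i}$ near $u$.

Suppose that $\hat b_{p,i}$ is below its upper bound. Consider the direction that raises $a_{p,i}$ and $b_{p,i}$ at rate $1$, and each $z_{p,i,j}$ with $1\le j<N$ at rate $N^{-1/2}$. It is feasible, lies in $\ker A$, and has norm at most $\sqrt3$. Since $u\ge0$, the derivative of $\Psi$ along it is at most $-\eps\kappa\hat b_{p,i-1}/R$. Then \eqref{eq:c1} gives
\[
\hat b_{p,i-1}\le2\sqrt3R/\kappa<4R/\kappa\le\beta.
\]
Since $\hat b_{p,0}=\beta$, induction on $i$ shows that every $\hat b_{p,i}$ equals its upper bound. In particular $\hat b_{p,W}=1$, which contradicts \eqref{eq:imp}.
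\end{proof}

For the Frank--Wolfe gap, we move the constraint $\cX_0$ into the objective by a Moreau envelope:
\[
\widetilde\Psi(x)=\min_{u\in\cX_0}\Big\{\Psi(u)+\tfrac{\ell_*}2\norm{x-u}^2\Big\}.
\]
This problem is strongly convex. Its solution $u(x)$ is the fixed point of the $\frac12$-contraction
\begin{equation}\label{eq:contr}
u\mapsto\cP_{\cX_0}\big(x-\nabla\Psi(u)/\ell_*\big).
\end{equation}
Hence $u(\cdot)$ is $2$-Lipschitz. By Danskin's theorem $\nabla\widetilde\Psi(x)=\ell_*(x-u(x))$, which is $3\ell_*$-Lipschitz. The two hard problems are
\begin{equation}\label{eq:hard}
\begin{aligned}
&\text{(a)}\quad\cL(x,y)=\Psi(x)+\ip{y,Ax},&&\cX=\cX_0;\\
&\text{(b)}\quad\cL(x,y)=\widetilde\Psi(x)+\ip{y,Ax},&&\cX=\{x:\norm x\le2\}.
\end{aligned}
\end{equation}
In both cases $f(0)\le\Psi(0)=0$ and $\min_\cX f\ge\min_{\cX_0}\Psi\ge-\eps(\Lambda+T(2\Lambda+2))$. So we may take $\Delta=3\Lambda+2$.

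\subsection{Realization as a Bilevel Problem}
Let $\theta=(\xi,w,(\varphi_e)_e)$, where $\xi$ has the dimension of $x$, $w\in\R$ and $\varphi_e\in\R^{3r}$. With $Q,\mathbf p,\mathbf q$ from Lemma~\ref{lem:lap}, define
\begin{align*}
g_0(x,\theta)&=\frac{\norm\xi^2+w^2}{2\kappa}-\ip{x,\xi}+\sum_e\Big(\tfrac12\varphi_e^\top Q\varphi_e-z_e^-(x)\ip{\mathbf p,\varphi_e}\Big),\\
\Phi_0(\theta,y)&=\sum_ey_e\Big(\ip{\mathbf q,\varphi_e}-\frac\lambda\kappa z_e^+(\xi)\Big).
\end{align*}
Define functions $H_1,H_2$ of $\xi$ by $H_i(\kappa x)=\eps h_i(\hat x)$, and let $\pi(w)=w\,\chi(w^2/R^2)$. The two instances are
\begin{align*}
&\text{(a)}\quad g=g_0+\tfrac1\kappa\Big(\tfrac12H_1(\xi)^2-\pi(w)H_1(\xi)\Big),&&\Phi=\Phi_0-w-H_2(\xi);\\
&\text{(b)}\quad g=g_0,&&\Phi=\Phi_0+\widetilde\Psi(\xi/\kappa).
\end{align*}

\begin{lemma}\label{lem:real}
If $c_1$ is small enough, these instances have the implicit objectives \eqref{eq:hard} and the constants stated in Theorem~\ref{thm:lower}.
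\end{lemma}
\begin{proof}
The Hessian of $g_0$ in $\theta$ has spectrum in $[1/\kappa,4+1/\kappa]$, and its mixed block has norm at most $\sqrt2$. The minimizer of $g_0(x,\cdot)$ is
\[
\xi=\kappa x,\qquad w=0,\qquad\varphi_e=z_e^-(x)Q^{-1}\mathbf p.
\]
At this point $\Phi_0=\ip{y,Ax}$. The Hessian of $\Phi_0$ is $\cO(1)$, and $\norm{\nabla_\theta\Phi_0}\le\sqrt2$ for $y\in\cY$.

In case (b), the term $\widetilde\Psi(\xi/\kappa)$ is $(3/c_0^2)$-smooth. At $\xi=\kappa x$ with $x\in\cX$, its gradient has norm at most $3\ell_*/\kappa=\cO(\kappa)$. This settles case (b).

In case (a), $\eps=\kappa R^2$ and $\kappa R=\sqrt{\kappa\eps}\le\sqrt{c_1}$. For $0\le k\le3$, Lemma~\ref{lem:h} and scaling give
\[
\norm{\nabla^kH_1}\le\Lambda\eps R^{-k}=\Lambda(\kappa R)R^{1-k},\qquad|\pi^{(k)}|=\cO(R^{1-k}).
\]
By the product rule,
\[
\norm{\nabla^k(g-g_0)}=\tfrac1\kappa\,\cO\big((\kappa R)R^{2-k}\big)=\cO(R^{3-k}).
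\]
For $k=2$ this is $\cO(\sqrt{c_1}/\kappa)$, which is at most $1/(2\kappa)$ for small $c_1$. So we may take $\mu_g=1/(2\kappa)$ and $L_g=5$. The case $k=3$ gives $H_g=\cO(1)$.

For small $c_1$ we also have $|H_1|\le R$. Thus $\pi(w)=w$ near $w=H_1(\xi)$, and there the terms of $g$ that involve $w$ or $H_1$ sum to $(w-H_1(\xi))^2/(2\kappa)$. Hence $\nabla_\theta g$ vanishes at the same $\xi$ and $\varphi_e$ as before, with $w=H_1(\kappa x)$. By strong convexity this point is $\theta^*(x)$, and so $\cL=\Psi+\ip{y,Ax}$.

Finally, $\norm{\nabla^2H_2}=\cO(1)$ and $\nabla H_2(0)=0$. The function $H_2$ depends only on the $b$- and $t$-coordinates of $\xi$. At $\xi=\kappa x$ with $x\in\cX_0$, these have squared norm at most $T(2R^2+\eps)\le3$. Hence $L_\Phi$ and $C_\Phi$ are $\cO(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Number the edges $e=1,\dots,TWN$ in lexicographic order, and assign a \emph{level} to each coordinate.
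\begin{itemize}
\item The left endpoint of edge $e$ and the first $r$ coordinates of $\varphi_e$ have level $(e-1)r$.
\item The middle $r$ coordinates of $\varphi_e$ have levels $(e-1)r+1,\dots,er$, in order.
\item The last $r$ coordinates of $\varphi_e$, the coordinate $y_e$, and the right endpoint of $e$ have level $er$.
\item The marker $t_p$ has the level of $b_{p,W}$. Each coordinate of $\xi$ has the level of its counterpart in $x$, and $w$ has level $0$.
\end{itemize}
Thus $b_{p,i}$ and $a_{p,i+1}$ share a level, and so do $b_{p,W}$, $t_p$ and $a_{p+1,1}$. The marker $t_T$ has level $K_*$. In each of the spaces involved, let $E_j$ be the subspace supported on levels at most $j$.

\begin{lemma}\label{lem:chain}
For $j\ge0$, the maps $\nabla\Psi$ and $u(\cdot)$ preserve $E_j$. If all vectors of a query lie in $E_j$, then all vectors of the answer lie in $E_{j+1}$.
\end{lemma}
\begin{proof}
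Let $x\in E_j$, and consider a coordinate of level above $j$. If it is $t_p$, then $\hat t_p=\hat t_{p+1}=\hat b_{p,W}=0$. Since $\omega$ vanishes near $0$, the partial derivatives of $h_1$ and $h_2$ in $t_p$ vanish.

Suppose it is an $a$- or $b$-coordinate of phase $p$. Since this coordinate is zero, so is the corresponding derivative of the cutoff in $q_p$. If it is $a_{p,1}$, then $p\ge2$ and $t_{p-1}=0$, so $\Gamma_p=0$. Otherwise it is multiplied, in $q_p$ or in $h_2$, only by a coordinate of its own level, which is zero. The function $\Psi$ does not depend on the $z$-coordinates. Hence $\nabla\Psi(x)\in E_j$. The same argument applies to $\nabla H_1$ and $\nabla H_2$ separately.

The sets $\cX_0$, $\cX$ and $\cY$ are closed under setting a coordinate to zero. Their projections and least-norm linear minimizers therefore keep zero coordinates at zero. In particular, the contraction \eqref{eq:contr} preserves $E_j$, so $u(x)$ and $\nabla\widetilde\Psi(x)$ lie in $E_j$.

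The quadratic forms $g_0$ and $\Phi_0$ couple only coordinates whose levels differ by at most one. So $\nabla g$ and $\nabla\Phi$ map $E_j$ into $E_{j+1}$. Differentiating $\nabla g$ along $v\in E_j$ gives the claim for the Hessian-vector products.
\end{proof}

\begin{lemma}\label{lem:nonstat}
Let $\sigma\le1/(2\eps)$, and in case (a) let $\tau\le1/\ell_*$. No pair $(x,y)\in\cX\times\cY$ with $x\in E_{K_*-1}$ is $\eps$-stationary, for $\cG^{\rm PG}$ in case (a) or for $\cG^{\rm FW}$ in case (b).
\end{lemma}
\begin{proof}
Suppose that $(x,y)$ is such a pair. Let $y^+=\cP_\cY(y+\sigma Ax)$, so that $\norm{y^+-y}\le\sigma\eps$. The projection inequality gives $\ip{Ax,y'-y^+}\le2\eps$ for all $y'\in\cY$. Maximizing over $y'$ yields
\begin{equation}\label{eq:yal}
\ip{y,Ax}\ge(1-\sigma\eps)\norm{Ax}-2\eps\ge\tfrac12\norm{Ax}-2\eps.
\end{equation}
In each case we construct $u$ and $G$ that satisfy the hypotheses of Lemma~\ref{lem:core}, although the coordinate $t_T$ of $u$ is zero. This is a contradiction.

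\emph{Case (a).} Let
\[
u=\cP_{\cX_0}(x-\tau\nabla_x\cL(x,y)),\qquad G=(x-u)/\tau+\nabla\Psi(u)-\nabla\Psi(x).
\]
Then $\norm{x-u}\le\tau\eps$ and $\norm G\le2\eps$, and \eqref{eq:c1} is the projection inequality. We have $\norm{A(x-u)}\le2\kappa\tau\eps\le\eps$ and $\frac{\ell_*}4\norm{x-u}^2\le\eps$, so \eqref{eq:yal} implies \eqref{eq:c2}. The $t_T$-coordinates of $x$, $\nabla\Psi(x)$ and $A^\top y$ vanish, and hence so does that of $u$.

\emph{Case (b).} Let $u=u(x)$ and $G=\nabla_x\cL(x,y)=\ell_*(x-u)+A^\top y$. By Lemma~\ref{lem:chain}, $u\in E_{K_*-1}$. Condition \eqref{eq:c1} is the optimality condition for $u(x)$. Since $u\in\cX$, we have $\ip{G,x-u}\le\eps$, that is,
\begin{equation}\label{eq:fwu}
\ip{y,Au}\ge\ip{y,Ax}+\ell_*\norm{x-u}^2-\eps.
\end{equation}
Together with \eqref{eq:yal}, this gives \eqref{eq:c2}. Inequality \eqref{eq:fwu} also gives $\ell_*\norm{x-u}^2\le\eps+2\kappa\norm{x-u}$. Hence $\norm{x-u}\le1/2$ and $\norm x\le3/2$. Finally,
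\[
\eps\ge\cG^{\rm FW}_\cX(x,y)=\ip{G,x}+2\norm G\ge\tfrac12\norm G,
\]
so $\norm G\le2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $U_x,U_\theta,U_y$ be matrices with orthonormal columns, indexed by the coordinates of $x,\theta,y$. Let each have $2K_*$ more rows than columns. Consider the instance with feasible sets $U_x\cX$ and $U_y\cY$ and objectives
\[
\Phi(U_x^\top x,U_\theta^\top\theta,U_y^\top y),\qquad
g(U_x^\top x,U_\theta^\top\theta)+\frac{\norm\theta^2-\norm{U_\theta^\top\theta}^2}{2\kappa}.
\]
It has the same constants as the original instance. Its gaps at $(U_xx,U_yy)$ equal the original gaps at $(x,y)$.

We choose the columns while the algorithm runs. Fix the columns of level $0$ first. On receiving query $j$, for $1\le j\le K_*$, choose the columns of level $j$ orthonormal, and orthogonal to all earlier columns and to all vectors of queries $1,\dots,j$ in the same space. The extra dimensions make this possible.

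All columns of level at least $j$ are then orthogonal to query $j$. In the original coordinates, this query therefore lies in $E_{j-1}$. By Lemma~\ref{lem:chain}, its answer depends only on the columns of level at most $j$, which are already fixed. So the answers are consistent with the final instance.

The first $K_*$ queries thus lie in $E_{K_*-1}$ in the original coordinates. By Lemma~\ref{lem:nonstat}, none of them is $\eps$-stationary. The theorem follows from \eqref{eq:len} and Lemma~\ref{lem:real}, with $c$ small enough.
\end{proof}

\section{Conclusions}
For $\eps\lesssim1/\kappa_g$, problem \eqref{eq:main} can be solved to $\eps$-stationarity with $\tO(\kappa_g^3\eps^{-5/2})$ first-order calls, whether $\cX$ is accessed by projection or by linear minimization. Up to logarithms, no deterministic dimension-independent bound for the projected gap can be smaller. For the Frank--Wolfe gap, the exponent of $\eps$ is optimal. The optimal exponent of $\kappa_g$ is $5/2$ for quadratic lower levels, and lies between $5/2$ and $3$ in general. We have not closed this last gap, and we have not shown that a single-loop method can attain the same bounds.

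\appendix
\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:map}
Let $\mathcal Z$ be closed and convex, $z\in\mathcal Z$, and $L\ge1/\tau>0$. For a vector $G$, put $z^+=\cP_{\mathcal Z}(z-\tau G)$. Then
\[
\max_{z'\in\mathcal Z}\Big\{\ip{G,z-z'}-\tfrac L2\norm{z'-z}^2\Big\}\ge\frac{\norm{z-z^+}^2}{2L\tau^2}.
\]
\end{lemma}
\begin{proof}
The projection inequality gives $\ip{G,z-z^+}\ge\norm{z-z^+}^2/\tau$. Take $z'=z+(z^+-z)/(L\tau)$, which belongs to $\mathcal Z$.
\end{proof}

\begin{lemma}\label{lem:lap}
Let $r\ge1$ and $(3r)^2\le\kappa$. Let $Q$ be the Laplacian of the path on $3r$ vertices plus $\kappa^{-1}\mathrm{Id}$. Let $\mathbf p$ and $\mathbf q$ be the indicator vectors of the first and last $r$ vertices, divided by $\sqrt r$. Then $\lambda\triangleq\mathbf q^\top Q^{-1}\mathbf p\in[\kappa/6,\kappa]$.
\end{lemma}
\begin{proof}
The upper bound follows from $\norm{Q^{-1}}=\kappa$. The Laplacian has eigenvalues $4\sin^2(\pi i/(6r))$ for $0\le i<3r$. Its kernel consists of the constant vectors, and its other eigenvalues are at least $4/(3r)^2\ge4/\kappa$. Each of $\mathbf p,\mathbf q$ has component $1/\sqrt3$ along the constant unit vector, and an orthogonal component of squared norm $2/3$. Hence $\lambda\ge\kappa/3-\frac23\cdot\frac\kappa4=\kappa/6$.
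\end{proof}

\subsection{Proof of Lemma \ref{lem:h}}\label{app:h}
All constants in this proof are absolute. The function $q_p$ is the product of a radial cutoff, supported in the ball of radius $3$, and a quadratic whose Hessian and linear coefficient have norm at most $1$. Hence $q_p$, $\Gamma_p$ and $\Gamma_pq_p$ have bounded derivatives of orders $0$ to $3$.

Let $s_1=\sum_p\Gamma_p$ and $s_2=\sum_p\Gamma_pq_p$. In each sum, terms whose indices have the same parity depend on disjoint sets of variables. For disjoint blocks $v_p$ of a vector $v$ and $k\ge2$, we have $\sum_p\norm{v_p}^k\le\norm v^k$. The second and third derivatives of $s_1$ and $s_2$ are therefore bounded everywhere.

Since $\Gamma_p$ is nonnegative and has a bounded Hessian, $\norm{\nabla\Gamma_p}^2=\cO(\Gamma_p)$. Since $\Gamma_p\le1$, also $\norm{\nabla(\Gamma_pq_p)}^2=\cO(\Gamma_p)$. Summing over each parity class gives
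\[
|s_2|+\norm{\nabla s_1}^2+\norm{\nabla s_2}^2=\cO(s_1).
\]
Thus, where $s_1\le9$, all derivatives of $s_1$ and $s_2$ of orders $0$ to $3$ are bounded. The chain and product rules then bound those of $h_1=\chi(s_1)s_2$. Where $s_1>9$, the function $h_1$ vanishes identically. \qed

\end{document}
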